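\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Cclip}{C_{\mathrm{clip}}}
\newcommand{\RP}{\mathcal R_{\mathrm{P}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sg}[1]{\left\|#1\right\|_{\psi_2}}
\newcommand{\test}[1]{\left\|#1\right\|_{\mathcal P}}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}

\title{A Short Proof of Privacy for Free\\ in the Overparameterized Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

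\begin{document}
\maketitle

\begin{abstract}
Bombari and Mondelli proved that, in a sufficiently wide random features model, differentially private gradient descent (DP-GD) matches the test loss of ordinary gradient descent up to $o(1)$, even when the privacy parameter $\varepsilon$ tends to zero. Their argument combines a detailed spectral analysis of the features with chaining and Gaussian comparison inequalities. We give a short, self-contained proof of their theorem. It rests on one approximation: the kernel matrix is close to a linear kernel plus a multiple of the identity. This yields a decay estimate for the gradient flow that controls both clipping and early stopping. For the same algorithm and hyper-parameters, with $n$ samples in dimension $d$, the proof also improves the part of the bound that does not depend on $\varepsilon$ from $\tilde{\mathcal O}(\sqrt{d/n}+\sqrt{n/d^{3/2}})$ to $\tilde{\mathcal O}(n/d^{3/2})$, and it needs no upper bound on the number of parameters.
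\end{abstract}

\section{Introduction}

Differential privacy \citep{dwork} limits what a trained model can reveal about any one training sample. Gradient descent (GD) is usually made private by clipping each per-sample gradient, adding Gaussian noise to each update, and stopping early \citep{abadi}. The price of these changes is measured by the \emph{excess population risk}
\begin{equation}\label{eq:excess}
\RP=\E_{(x,y)\sim\mathcal P_{XY}}\big[\ell(x,y,\theta^p)\big]-\E_{(x,y)\sim\mathcal P_{XY}}\big[\ell(x,y,\theta^*)\big],
\end{equation}
where $\ell$ is the loss, $\theta^p\in\R^p$ is the private solution, and $\theta^*\in\R^p$ is the solution found by GD.

Since noise enters all $p$ coordinates, one might expect $\RP$ to grow with $p$. \citet{bm} showed that it need not. They study the \emph{random features} (RF) model \citep{rahimi},
\begin{equation}\label{eq:rf}
\ell(x,y,\theta)=\big(\varphi(x)^\top\theta-y\big)^2,\qquad \varphi(x)=\phi(Vx),
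\end{equation}
in which $V\in\R^{p\times d}$ is Gaussian and the activation $\phi$ acts entrywise. For $n$ samples, they prove that $|\RP|=o(1)$ when $d\ll n\ll d^{3/2}$, $p=\Omega(n^2)$ and $\varepsilon\gg d/n$.

Their utility analysis takes twenty-five lemmas. To exclude clipping, it uses the stability of the interpolating solution, an expansion of Lie's product formula, and the inequalities of Dudley, Sudakov--Fernique and Borell--TIS. To handle early stopping, it tracks the top eigenspace of the kernel, relying on several truncated matrix Bernstein bounds. We show that none of these tools is needed.

\subsection{Main contribution}

We give a short proof of the following statement, which implies Theorem 1 of \citet{bm}. The formal version is Theorem \ref{thm:main}.

\begin{theorem*}[main result -- informal]
In the setting of \citet{bm}, and with their hyper-parameters, $\theta^p$ is $(\varepsilon,\delta)$-differentially private and, with high probability,
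\[
|\RP|=\tilde{\mathcal O}\left(\frac{d}{n\varepsilon}+\frac{n}{d^{3/2}}\right)=o(1).
\]
\end{theorem*}

Here $\tilde{\mathcal O}$ hides powers of $\log n$ and $\log(1/\delta)$. Three observations account for the simplification.

First, the kernel matrix can be compared directly with $\alpha XX^\top+\gamma I$, where $X$ is the data matrix and $\alpha,\gamma$ are scalars. The error is bounded by the textbook estimate for sample covariances. The same comparison, applied to a sample of size $2n$, controls predictions at test points. No eigenspace has to be identified.

Second, training stops before any one sample can have much effect on its own prediction. The variation of constants formula then bounds each training residual by twice the largest value of its leave-one-out counterpart.

Third, the linear part of the leave-one-out predictor moves along a curve of bounded length. A supremum over time can therefore be bounded by an integral, and Minkowski's inequality takes the place of chaining.

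Section \ref{sec:related} describes earlier work and what we take from it. Section \ref{sec:dpgd} defines the algorithm, Section \ref{sec:main} states the theorem, Section \ref{sec:proof} proves it, and Section \ref{sec:conclusion} concludes. The appendices contain the proofs of the privacy guarantee and of the kernel approximation.

\section{Related work}\label{sec:related}

\paragraph{Private gradient descent.}
The closest work is \citet{bm}, which contains the only earlier proof of the theorem that we know of. We keep its plan: couple the private dynamics with an Ornstein--Uhlenbeck process, split that process into a gradient flow and a noise term, and bound both on training and test points. We use none of its lemmas. For linear regression, a coupling with the unclipped algorithm appears earlier in \citet{brown}; see \citet{blsm} for later results on that model. Deriving privacy from Girsanov's theorem is a known technique \citep{ye,bertazzi}, which we reproduce in order to obtain the required constants.

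\paragraph{Linearization of kernels.}
The approximation of an inner-product kernel matrix by a linear kernel plus a ridge goes back to \citet{elkaroui}. It underlies analyses of kernel interpolation \citep{liang,bmr}, and \citet{mmm} develop higher-degree versions for random features. Ingredients of our Lemma \ref{lem:kernel} also occur in the appendix of the arXiv version of \citet{bm}: the Hermite computation (their Lemma C.3), the sub-Gaussian bound on columns of the feature matrix (C.6), the approximation itself (C.14), and the use of auxiliary inputs to bound a population quantity (C.15). The difference is that we apply the approximation to the flow itself and to the kernel between training and test points.

\paragraph{Leave-one-out arguments.}
Comparing a GD trajectory with one that omits a sample is the method of \citet{ma}, and \citet{patil} study such trajectories for least squares. That a short training time limits the influence of a sample is the principle behind \citet{hardt}. Our Lemma \ref{lem:flowtrain} combines these ideas.

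\section{Differentially Private Gradient Descent}\label{sec:dpgd}

Two datasets of size $n$ are \emph{adjacent} if one is obtained from the other by replacing a single sample.

\begin{definition}[$(\varepsilon,\delta)$-DP]
A randomized algorithm $\mathcal A$ with values in $\R^p$ is $(\varepsilon,\delta)$-differentially private if $\P(\mathcal A(D)\in S)\le e^\varepsilon\,\P(\mathcal A(D')\in S)+\delta$ for all adjacent $D,D'$ and all Borel sets $S$.
\end{definition}

Let $\Pi$ be the Euclidean projection onto the centered ball of radius $\Cclip$. On a dataset $D=\{(x_i,y_i)\}_{i=1}^n$, DP-GD takes noisy steps in the direction
\[
b_D(\theta)=-\frac1n\sum_{i=1}^n\Pi\big(\nabla_\theta\ell(x_i,y_i,\theta)\big),
\]
which \citet{bm} write as $-\nabla\mathcal L_{\Cclip}(\theta)$. Their theorem concerns the limit of small step sizes,
\begin{equation}\label{eq:sde}
\diff\Theta(t)=b_D(\Theta(t))\,\diff t+\Sigma\,\diff B(t),\qquad \Theta(0)=0,\qquad \theta^p=\Theta(\tau),
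\end{equation}
where $B$ is a standard Brownian motion in $\R^p$, independent of $D$ and $V$. The drift is bounded and globally Lipschitz. Hence the integral form of \eqref{eq:sde} has exactly one solution for each continuous path of $B$. The following guarantee is proved in Appendix \ref{app:dp}.

\begin{proposition}\label{prop:dp}
Let $\delta\in(0,1)$, $\varepsilon\in(0,8\log(1/\delta))$ and
$\Sigma\ge 2\Cclip\sqrt{8\tau\log(1/\delta)}/(n\varepsilon)$.
Then, for every fixed $V$, the output $\Theta(\tau)$ is $(\varepsilon,\delta)$-differentially private.
\end{proposition}

The baseline is the limit of the gradient flow on the unclipped loss:
\begin{equation}\label{eq:gf}
\frac{\diff}{\diff t}\hat\theta(t)=-\frac1n\sum_{i=1}^n\nabla_\theta\ell\big(x_i,y_i,\hat\theta(t)\big),\qquad \hat\theta(0)=0,\qquad \theta^*=\lim_{t\to\infty}\hat\theta(t).
\end{equation}

\section{Main result}\label{sec:main}

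The entries of $V$ are i.i.d.\ $\mathcal N(0,1/d)$ and independent of the data.

\begin{assumption}[Data distribution]\label{ass:data}
The pairs $(x_i,y_i)$ are i.i.d.\ with law $\mathcal P_{XY}$. Under this law, $\norm{x}_2=\sqrt d$ and $|y|=\mathcal O(1)$ almost surely, $\sg{x}=\mathcal O(1)$, and $\lambda_{\min}(\E[xx^\top])=\Omega(1)$.
\end{assumption}

No model for the labels is assumed, and the inputs need not be centered.

\begin{assumption}[Activation function]\label{ass:act}
The function $\phi$ is Lipschitz and not linear. Its coefficients $\mu_l$ in the orthonormal Hermite basis satisfy $\mu_0=\mu_2=0$ and $\mu_1\ne0$.
\end{assumption}

\begin{assumption}[Parameter scaling]\label{ass:scal}
\[
n=\mathcal O(\sqrt p),\qquad n=\omega(d\log^2d),\qquad n=o\big(d^{3/2}/\log^3d\big).
\]
\end{assumption}

\begin{assumption}[Privacy budget]\label{ass:priv}
\[
\delta\in(0,1),\qquad \varepsilon\in(0,8\log(1/\delta)),\qquad \frac{\varepsilon}{\sqrt{\log(1/\delta)}}=\omega\left(\frac{d\log^5n}{n}\right).
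\]
\end{assumption}

These are the assumptions of \citet{bm}, except that we drop their condition $\log n=\Theta(\log p)$. The hyper-parameters are also theirs:
\begin{equation}\label{eq:hyper}
\tau=\frac{d\log^2n}{p},\qquad \Cclip=\sqrt p\,\log^2n,\qquad \Sigma=\frac{2\Cclip\sqrt\tau}{n}\,\frac{\sqrt{8\log(1/\delta)}}{\varepsilon}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data}--\ref{ass:priv} hold in the model \eqref{eq:rf}. Define $\theta^p$ by \eqref{eq:sde} and \eqref{eq:hyper}, $\theta^*$ by \eqref{eq:gf}, and $\RP$ by \eqref{eq:excess}. Then $\theta^p$ is $(\varepsilon,\delta)$-differentially private and, for a constant $c>0$, with probability at least $1-2\exp(-c\log^2n)$ over the data, $V$ and $B$,
\begin{equation}\label{eq:new}
|\RP|=\mathcal O\left(\frac{d}{n\varepsilon}\log^5n\,\sqrt{\log(1/\delta)}+\frac{n\log^3d}{d^{3/2}}\right).
\end{equation}
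In particular, with the same probability,
\begin{equation}\label{eq:old}
|\RP|=\mathcal O\left(\frac{d}{n\varepsilon}\log^5n\,\sqrt{\log(1/\delta)}+\sqrt{\frac dn}+\sqrt{\frac{n\log^3d}{d^{3/2}}}\right)=o(1).
\end{equation}
\end{theorem}

The bound \eqref{eq:old} is the one of \citet{bm}. It follows from \eqref{eq:new} because $n\log^3d/d^{3/2}=o(1)$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms. The positive constants $C,c$ depend only on $\phi$ and on the constants in the assumptions, and they may differ between occurrences. We take $n$ large; for bounded $n$, decreasing $c$ makes the probability bound in the theorem trivial. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-c\log^2n}$. This property survives union bounds over polynomially many events.

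For a random variable, set $\sg{\xi}=\sup_{q\ge2}q^{-1/2}(\E|\xi|^q)^{1/q}$, which is equivalent to the other usual sub-Gaussian norms. For a random vector, take the supremum over its projections on unit vectors. We have $\P(|\xi|>s\sg{\xi})\le2e^{-cs^2}$, so that $|\xi|\le\sg{\xi}\log n$ w.o.p. A centered Gaussian variable satisfies $\sg{\xi}\le C(\E\xi^2)^{1/2}$ \citep[Section 2.5]{hdp}. Minkowski's integral inequality in $L^{q/k}$ gives, for a measurable family $(\xi_s)$ and a finite measure $\pi$,
\begin{equation}\label{eq:mink}
\sg{\Big(\int|\xi_s|^k\,\pi(\diff s)\Big)^{1/k}}\le\Big(\int\sg{\xi_s}^k\,\pi(\diff s)\Big)^{1/k},\qquad k\in\{1,2\}.
\end{equation}

Let $g(x)=\varphi(x)/\sqrt p$ and $g_i=g(x_i)$. The matrices $X\in\R^{n\times d}$ and $G\in\R^{n\times p}$ have rows $x_i^\top$ and $g_i^\top$. The label vector is $Y$, and $\norm Y\le C\sqrt n$. We put
\[
K=GG^\top,\qquad M=G^\top G,\qquad \test{u}=\big(\E_x[(g(x)^\top u)^2]\big)^{1/2},
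\]
where $x$ is a fresh input drawn from the marginal $\mathcal P_X$.

\subsection{Technical outline}

Three small quantities govern the proof. They are the rescaled training time, the noise level, and the linearization error:
\[
T=\frac{2p\tau}{n}=\frac{2d\log^2n}{n},\qquad
\nu=\Sigma\sqrt{p\tau}=\frac{2d\log^4n}{n}\,\frac{\sqrt{8\log(1/\delta)}}{\varepsilon},\qquad
\eta=\frac{n\log^3n}{d^{3/2}}.
\]
Assumptions \ref{ass:scal} and \ref{ass:priv} give $n^{2/3}\le d\le n$ and
\begin{equation}\label{eq:small}
T=o(1),\qquad \nu\log n=o(1),\qquad n^{-1/2}\le\eta=o(1).
\end{equation}

Set $U(t)=\sqrt p\,\Theta(nt/(2p))$, so that $\varphi(x)^\top\theta^p=g(x)^\top U(T)$. By Brownian scaling, \eqref{eq:sde} becomes
\begin{equation}\label{eq:U}
\diff U=-\sum_{i=1}^n g_i\,\big[g_i^\top U-y_i\big]_{R_i}\,\diff t+\frac{\nu}{\sqrt T}\,\diff W,\qquad R_i=\frac{\log^2n}{2\norm{g_i}},
\end{equation}
where $W$ is a standard Brownian motion and $[\,\cdot\,]_R$ is the projection onto $[-R,R]$. Without these projections the equation is linear, and its solution is $u(t)+Z(t)$, where
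\begin{equation}\label{eq:uZ}
u(t)=G^\top\!\int_0^te^{-sK}Y\,\diff s,\qquad Z(t)=\frac{\nu}{\sqrt T}\int_0^te^{-(t-s)M}\,\diff W(s).
\end{equation}
Indeed, $Gu(t)=Y-e^{-tK}Y$, so $\dot u=-G^\top(Gu-Y)$. Thus $u$ is the rescaled flow \eqref{eq:gf}, and its limit is $u^*=\sqrt p\,\theta^*$. Since $M\succeq0$, conditionally on the data and $V$,
\begin{equation}\label{eq:cov}
Z(t)\text{ is a centered Gaussian vector with covariance}\preceq\nu^2I,\qquad 0\le t\le T.
\end{equation}

Define
\[
\alpha=\frac{\mu_1^2}{d},\qquad \gamma=\sum_{l\ge3}\mu_l^2,\qquad K_0=\alpha XX^\top+\gamma I,\qquad E=K-K_0.
\]
Assumption \ref{ass:act} gives $0<\gamma<\infty$. The next lemma, proved in Appendix \ref{app:aux}, contains all the random matrix estimates that we need.

\begin{lemma}\label{lem:kernel}
The following statements hold w.o.p.
\begin{enumerate}
\item[(a)] $cnI\preceq X^\top X\preceq CnI$, and $\norm{g(x)}\le C$ for every $x$ with $\norm x=\sqrt d$.
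\item[(b)] $\norm E\le C\eta$ and $\max_{i,j}|E_{ij}|\le C(\log n)/n$. Consequently, $(\gamma/2)I\preceq K\preceq C(n/d)I$.
\item[(c)] For every $a\in\R^n$, $\ \test{G^\top a}\le C\norm{X^\top a}/d+C\eta\norm a/\sqrt n$.
\end{enumerate}
\end{lemma}

This lemma uses only Assumptions \ref{ass:data}--\ref{ass:scal}. Replacing $n$ by $n-1$ or $2n$ preserves them and changes $\eta$ by a bounded factor, so it applies to those sample sizes as well.

The next two lemmas bound the flow and the noise on the training points. They show that the thresholds $R_i\ge c\log^2n$ are never reached, and they are proved in Section \ref{sec:clip}.

\begin{lemma}\label{lem:flowtrain}
W.o.p., $\ \max_i\sup_{t\in[0,T]}|g_i^\top u(t)-y_i|\le C\log n$.
\end{lemma}

\begin{lemma}\label{lem:noisetrain}
W.o.p., $\ \max_i\sup_{t\in[0,T]}|g_i^\top Z(t)|\le C\nu\log^3n$.
\end{lemma}

The last two lemmas bound the effect of the noise and of early stopping on a test point. They are proved in Section \ref{sec:stop}, which ends with the proof of the theorem.

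\begin{lemma}\label{lem:noisetest}
W.o.p., $\ \test{Z(T)}\le C\nu\log n$.
\end{lemma}

\begin{lemma}\label{lem:flowtest}
W.o.p., $\ \test{u^*}\le C$ and $\test{u^*-u(T)}\le C\eta$.
\end{lemma}

\subsection{Analysis of clipping}\label{sec:clip}

We start with the decay estimate. It says that the residual $e^{-tK}Y$ of the flow quickly loses its correlation with the inputs.

\begin{lemma}\label{lem:decay}
On the event of Lemma \ref{lem:kernel}, for all $t\ge0$,
\[
\norm{X^\top e^{-tK}Y}\le Cn\big(e^{-cnt/d}+t\eta\big).
\]
\end{lemma}

\begin{proof}
Let $H=\alpha X^\top X+\gamma I\in\R^{d\times d}$. By the definition of $K_0$ and Lemma \ref{lem:kernel}(a),
\begin{equation}\label{eq:H}
X^\top K_0=HX^\top,\qquad H\succeq c\,(n/d)\,I.
\end{equation}
In particular, $X^\top e^{-tK_0}=e^{-tH}X^\top$. Since $K,K_0\succeq0$, the identity $e^{-tK}-e^{-tK_0}=-\int_0^te^{-(t-s)K_0}Ee^{-sK}\diff s$ gives $\norm{e^{-tK}-e^{-tK_0}}\le t\norm E$. Therefore
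\[
\norm{X^\top e^{-tK}Y}\le\big(\norm{e^{-tH}}+t\norm E\big)\norm X\norm Y\le Cn\big(e^{-cnt/d}+t\eta\big).\qedhere
\]
\end{proof}

\paragraph{Proof of Lemma \ref{lem:flowtrain}.}
Fix $i$, and let the subscript $-i$ denote deletion of the $i$-th sample. The flow on the remaining samples, and its residual on the deleted one, are
\[
u_{-i}(t)=G_{-i}^\top a(t),\qquad r(t)=g_i^\top u_{-i}(t)-y_i,\qquad\text{where}\quad a(t)=\int_0^te^{-sK_{-i}}Y_{-i}\,\diff s.
\]
We have $\dot u_{-i}=-G^\top(Gu_{-i}-Y)+r\,g_i$. Subtracting this from the equation for $u$ and solving gives
\[
u(t)-u_{-i}(t)=-\int_0^te^{-(t-s)M}g_i\,r(s)\,\diff s.
\]
On the event of Lemma \ref{lem:kernel} we have $T\norm{g_i}^2=o(1)$, and so
\begin{equation}\label{eq:loo}
\sup_{t\le T}|g_i^\top u(t)-y_i|\le\big(1+T\norm{g_i}^2\big)\sup_{t\le T}|r(t)|\le2\sup_{t\le T}|r(t)|.
\end{equation}

For $j\ne i$ we have $g_i^\top g_j=\alpha x_i^\top x_j+E_{ij}$. Hence
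\begin{equation}\label{eq:r}
r(t)=-y_i+\sum_{j\ne i}E_{ij}a_j(t)+\int_0^tx_i^\top w(s)\,\diff s,\qquad w(s)=\alpha X_{-i}^\top e^{-sK_{-i}}Y_{-i}.
\end{equation}
The first term is bounded. For $t\le T$ we have $\norm{a(t)}_1\le\sqrt n\,T\norm Y\le CnT$, so Lemma \ref{lem:kernel}(b) bounds the second term by $CT\log n$. For the third, Lemma \ref{lem:decay} applied to the $n-1$ remaining samples shows that, w.o.p.,
\begin{equation}\label{eq:length}
\int_0^T\norm{w(s)}\diff s\le C\,\frac nd\Big(\frac dn+T^2\eta\Big)=C\Big(1+\frac{4\log^7n}{\sqrt d}\Big)\le C.
\end{equation}
The path $w$ is independent of $x_i$. Conditionally on any $w$ that satisfies \eqref{eq:length}, inequality \eqref{eq:mink} with $k=1$ gives
\[
\sg{\int_0^T|x_i^\top w(s)|\,\diff s}\le\sg{x_i}\int_0^T\norm{w(s)}\diff s\le C.
\]
So, w.o.p., the third term in \eqref{eq:r} is at most $C\log n$ in absolute value for all $t\le T$. The claim follows from \eqref{eq:loo} and a union bound over $i$. \qed

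\paragraph{Proof of Lemma \ref{lem:noisetrain}.}
Condition on the data and $V$ in the event of Lemma \ref{lem:kernel}. Then $\norm{g_i}\le C$ and $T\norm M=T\norm K\le C\log^2n$. The process $Z$ satisfies $Z(t)=\nu W(t)/\sqrt T-\int_0^tMZ(s)\,\diff s$, so
\[
\sup_{t\le T}|g_i^\top Z(t)|\le\frac{\nu}{\sqrt T}\sup_{t\le T}|g_i^\top W(t)|+\int_0^T|(Mg_i)^\top Z(s)|\,\diff s.
\]
By the reflection principle, each of $\sup_{t\le T}\pm g_i^\top W(t)$ has the law of $|g_i^\top W(T)|$. The first term therefore has $\psi_2$ norm at most $C\nu$. By \eqref{eq:cov} and \eqref{eq:mink}, the second has $\psi_2$ norm at most $C\nu T\norm{Mg_i}\le C\nu\log^2n$. Their sum is thus at most $C\nu\log^3n$ w.o.p., and a union bound over $i$ finishes the proof. \qed

\subsection{Analysis of noise and early stopping}\label{sec:stop}

\paragraph{Proof of Lemma \ref{lem:noisetest}.}
Condition as in the previous proof. By \eqref{eq:cov} and Lemma \ref{lem:kernel}(a), we have $\sg{g(x)^\top Z(T)}\le C\nu$ for each fixed $x$ of norm $\sqrt d$. Inequality \eqref{eq:mink} with $k=2$ and $\pi=\mathcal P_X$ shows that $\test{Z(T)}$ has $\psi_2$ norm at most $C\nu$, which gives the claim. \qed

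\paragraph{Proof of Lemma \ref{lem:flowtest}.}
Work on the event of Lemma \ref{lem:kernel}, and let $t\in[0,T]$. Since $K\succeq(\gamma/2)I$, formula \eqref{eq:uZ} gives
\[
u^*-u(t)=G^\top a,\qquad a=K^{-1}e^{-tK}Y,\qquad \norm a\le C\sqrt n.
\]
By \eqref{eq:H},
\[
HX^\top a=X^\top(K-E)a=X^\top e^{-tK}Y-X^\top Ea.
\]
Lemma \ref{lem:decay} bounds the first term on the right, and the second has norm at most $Cn\eta$. As $\norm{H^{-1}}\le Cd/n$ and $t\le1$, we obtain $\norm{X^\top a}\le Cd\,(e^{-cnt/d}+\eta)$. Lemma \ref{lem:kernel}(c) now yields
\[
\test{u^*-u(t)}\le C\big(e^{-cnt/d}+\eta\big).
\]
At $t=0$ this is the first claim. At $t=T$ it is the second, because $e^{-cnT/d}=e^{-2c\log^2n}\le n^{-1/2}\le\eta$. \qed

\paragraph{Proof of Theorem \ref{thm:main}.}
Privacy follows from Proposition \ref{prop:dp}. For utility, work on the intersection of the events of Lemmas \ref{lem:kernel}--\ref{lem:flowtest}, which holds w.o.p. For all $i$ and all $t\le T$, Lemmas \ref{lem:flowtrain} and \ref{lem:noisetrain} and \eqref{eq:small} give
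\[
\big|g_i^\top(u(t)+Z(t))-y_i\big|\le C\log n+C\nu\log^3n=o(\log^2n),
\]
whereas $R_i\ge c\log^2n$. The path $u+Z$ therefore solves the clipped equation \eqref{eq:U} on $[0,T]$. By uniqueness, $U(T)=u(T)+Z(T)$. Lemmas \ref{lem:noisetest} and \ref{lem:flowtest} then give
\[
\Delta:=\test{U(T)-u^*}\le C(\nu\log n+\eta)=o(1).
\]
Expanding the square in \eqref{eq:excess} and applying the Cauchy--Schwarz inequality,
\[
|\RP|\le\Delta^2+2\Delta\big(\test{u^*}+(\E y^2)^{1/2}\big)\le C(\nu\log n+\eta).
\]
Since $\log n\le\frac32\log d$, this is \eqref{eq:new}. \qed

\section{Concluding remarks}\label{sec:conclusion}

The proof explains the theorem by a separation of time scales. After rescaling, the flow fits the linear part of the data in time of order $d/n$, while it needs time of order one to memorize an individual sample. DP-GD stops at $T=2d\log^2n/n$, between the two. The memorization that it skips changes predictions at test points by only $\mathcal O(\eta)$ in root mean square.

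The conditions $p=\Omega(n^2)$ and $n\ll d^{3/2}$ are what make the kernel approximation of Lemma \ref{lem:kernel} elementary. We have not addressed the wider regimes $p\gg n$ and $d^l\ll n\ll d^{l+1}$ proposed by \citet{bm}.

\appendix

\section{Proofs for Section \ref{sec:dpgd}}\label{app:dp}

We use Girsanov's theorem in the following form \citep[Section 3.5]{ks}. Let $h$ be a bounded, progressively measurable process, and put $N=\int_0^\tau h^\top\diff B$ and $A=\int_0^\tau\norm h^2\diff t$. Then $\diff\Q=e^{-N-A/2}\,\diff\P$ defines a probability measure, under which $B(t)+\int_0^th\,\diff s$ is a standard Brownian motion on $[0,\tau]$.

\paragraph{Proof of Proposition \ref{prop:dp}.}
Fix adjacent datasets $D,D'$. Let $\Theta$ solve \eqref{eq:sde} on $D$, and take $h(t)=(b_D-b_{D'})(\Theta(t))/\Sigma$. The two drifts differ in one summand, so $\norm h\le2\Cclip/(n\Sigma)$ and
\[
A\le m:=\frac{\varepsilon^2}{8\log(1/\delta)}\le\varepsilon.
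\]
Under $\Q$, the process $\Theta$ solves \eqref{eq:sde} with drift $b_{D'}$, so $\Theta(\tau)$ has the law of the output on $D'$. On the event $\{N\le\varepsilon/2\}$ we have $\diff\P/\diff\Q=e^{N+A/2}\le e^\varepsilon$. Hence, for every Borel set $S$,
\[
\P(\Theta(\tau)\in S)\le e^\varepsilon\,\Q(\Theta(\tau)\in S)+\P(N>\varepsilon/2).
\]
Applying the theorem to $-\lambda h$ gives $\E e^{\lambda N-\lambda^2A/2}=1$, and so $\E e^{\lambda N}\le e^{\lambda^2m/2}$. With $\lambda=\varepsilon/(2m)$, Markov's inequality gives $\P(N>\varepsilon/2)\le e^{-\varepsilon^2/(8m)}=\delta$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

The proof of Lemma \ref{lem:kernel} uses four textbook facts, in which $C$ and $c$ are absolute constants.

\begin{enumerate}
\item[(F1)] \emph{Sample covariance} \citep[Theorem 5.39 and Remark 5.40]{vrm}. Let $z_1,\dots,z_N\in\R^m$ be i.i.d.\ with $\sg{z_1}\le\kappa$, and let $N\ge m$. With probability at least $1-2e^{-cm}$,
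\[
\Big\|\frac1N\sum_{k=1}^Nz_kz_k^\top-\E z_1z_1^\top\Big\|\le C\kappa^2\sqrt{m/N}.
\]
\item[(F2)] \emph{Bernstein's inequality} \citep[Lemma 2.7.7 and Theorem 2.8.1]{hdp}. Let $(\xi_k,\xi_k')_{k\le N}$ be i.i.d.\ pairs with $\sg{\xi_1},\sg{\xi_1'}\le\kappa$, and let $0\le s\le\sqrt N$. With probability at least $1-2e^{-cs^2}$, the average $\frac1N\sum_k\xi_k\xi_k'$ is within $\kappa^2s/\sqrt N$ of its mean.
\item[(F3)] \emph{Gaussian concentration} \citep[Theorem 5.2.2]{hdp}. If $\zeta$ is a standard Gaussian vector and $f$ is a real $L$-Lipschitz function, then $\sg{f(\zeta)-\E f(\zeta)}\le CL$.
\item[(F4)] \emph{Hermite expansion} \citep[Section 11.2]{odonnell}. If $\zeta,\zeta'$ are jointly Gaussian, each $\mathcal N(0,1)$, with correlation $\rho$, then $\E[\phi(\zeta)\phi(\zeta')]=\sum_{l\ge0}\mu_l^2\rho^l$.
\end{enumerate}

\paragraph{Proof of Lemma \ref{lem:kernel}.}
Let $v_1,\dots,v_p$ be the rows of $V$, and let $L$ be the Lipschitz constant of $\phi$. Since $d\ge n^{2/3}$, the conclusion of (F1) holds w.o.p.\ whenever $m\ge d$.

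\emph{Part (a).} Assumption \ref{ass:data} gives $cI\preceq\E xx^\top\preceq CI$, and (F1) gives $\norm{X^\top X/n-\E xx^\top}\le C\sqrt{d/n}=o(1)$ w.o.p. Applied to the standard Gaussian vectors $\sqrt d\,v_k$, (F1) also gives $\norm V\le C\sqrt{p/d}$ w.o.p. Then $\norm{g(x)}\le|\phi(0)|+L\norm V\sqrt{d/p}\le C$ whenever $\norm x=\sqrt d$.

\emph{Part (b).} We bound $\E_VK-K_0$ and $K-\E_VK$ in turn. By (F4), $\E_VK_{ij}=\sum_l\mu_l^2(x_i^\top x_j/d)^l$. Since $\mu_0=\mu_2=0$, the matrix $\E_VK-K_0$ has zero diagonal, and its other entries are at most $\gamma|x_i^\top x_j/d|^3$ in absolute value. For $i\ne j$, conditioning on $x_j$ shows that $|x_i^\top x_j|\le\sqrt d\log n$ w.o.p. Hence, w.o.p., all entries of $\E_VK-K_0$ are at most $\gamma\eta/n$ in absolute value, and its operator norm is at most $\gamma\eta$.

Now fix $X$ with $\norm X\le C\sqrt n$, and write
\[
K=\frac1p\sum_{k=1}^pz_kz_k^\top,\qquad z_k=\phi(Xv_k)\in\R^n.
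\]
The vectors $z_k$ are i.i.d., and they are centered because $\mu_0=0$. Each is an $(L\norm X/\sqrt d)$-Lipschitz function of $\sqrt d\,v_k$, and each of its coordinates is $L$-Lipschitz. By (F3), $\sg{z_k}\le C\sqrt{n/d}$, and the coordinates have $\psi_2$ norm at most $C$. Using $p\ge cn^2$, facts (F1) and (F2) give, w.o.p.,
\[
\norm{K-\E_VK}\le C\,\frac nd\sqrt{\frac np}\le C\,\frac{\sqrt n}{d}\le C\eta,\qquad
\max_{i,j}|K_{ij}-\E_VK_{ij}|\le C\,\frac{\log n}{\sqrt p}\le C\,\frac{\log n}{n}.
\]
This proves the bounds on $E$. The bounds on $K=\alpha XX^\top+\gamma I+E$ follow from part (a) and $\eta=o(1)$.

\emph{Part (c).} Draw $n$ further independent inputs, with data matrix $X'$ and feature matrix $G'$, and set
\[
F=G'G^\top-\alpha X'X^\top.
\]
This is an off-diagonal block of the matrix $E$ built from all $2n$ inputs. By part (b), $\norm F\le C\eta$ w.o.p. Markov's inequality then shows that, w.o.p.\ over $(X,V)$, we have $\P_{X'}(\norm F>C\eta)\le n^{-3}$. On the event of part (a), all entries of $F$ are bounded, so $\norm F\le Cn$ for every $X'$. Therefore, w.o.p.\ over $(X,V)$,
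\[
\E_{X'}\norm F^2\le C\eta^2+C/n\le C\eta^2,
\]
where the last step uses \eqref{eq:small}. Given $(X,V)$, the rows of $F$ are identically distributed. Thus, simultaneously for all $a\in\R^n$,
\[
\E_x\Big[\big(g(x)^\top G^\top a-\alpha\,x^\top X^\top a\big)^2\Big]=\frac1n\,\E_{X'}\norm{Fa}^2\le\frac{C\eta^2}{n}\norm a^2.
\]
Finally, $\E_x[(\alpha\,x^\top X^\top a)^2]\le C\norm{X^\top a}^2/d^2$, and the triangle inequality in $L^2(\mathcal P_X)$ gives the claim. \qed

\end{document}
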